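\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\INKP}{\mathit{INKP}}

\begin{document}
\title{The Innkeeper Mediator: A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system needs its users to explore, while each user prefers to exploit. Bahar, Smorodinsky and Tennenholtz studied this conflict when every user also sees the action and reward of the previous one. They showed that their innkeeper mediator is incentive compatible and nearly optimal on an arbitrarily small budget. We give a short proof of this theorem, for the same mediator, from one counting identity and the law of large numbers. The identity also shows that a different mediator achieves the same goals with no budget at all.
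\end{abstract}

\section{Introduction}

A recommendation system (a `mediator') learns from the people it advises (the `agents'). It wants some of them to try an uncertain option for the benefit of later arrivals, but each of them wants whatever looks best today. Kremer, Mansour and Perry \cite{KMP} cast this conflict as a bandit problem in which arms can be recommended but not imposed, and Mansour, Slivkins and Syrgkanis \cite{MSS} developed the theory for stochastic rewards. In both papers an agent hears only from the mediator.

Bahar, Smorodinsky and Tennenholtz \cite{BST} (see also \cite{BST19}) let each agent see, in addition, the arm and the reward of his predecessor. Their main theorem says that a three-phase scheme, the \emph{innkeeper mediator}, is incentive compatible and nearly optimal while spending as little as one likes. The proof in \cite{BST} takes eight lemmas, three propositions and more than forty numbered displays. It conditions on exploration ending before the population runs out, computes posteriors case by case under that condition, and then removes the condition with tail estimates. We know of no shorter proof in the literature.

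We prove the theorem from two observations:
\begin{itemize}
\item Agents arrive in random order. So an agent's belief is determined by \emph{how many} agents are expected, in each state, to see what he sees.
\item The mediator's rules never mention the size of the population. So we can run them forever, where exploration always ends and the counts can be read off, and then pass to the limit.
\end{itemize}
This removes the conditioning, the posterior calculations and the tail estimates, and it gives a formula for the mediator's coin. The theorem asserts only that suitable sample and population sizes exist, and we do not estimate them.

As a by-product we find that the innkeeper mediator needs both outcomes of the risky arm to be possible in both states. This assumption is left unstated in \cite{BST}, and the theorem is false without it. We also give a mediator that needs neither this assumption nor any payment.

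The mediator is due to \cite{BST}, and so are the two ideas that make it work: tuning a coin to create indifference, and fixing the number of switches so that a switch carries no news. Our counting identity is ordinary Bayesian updating under an unknown position, a theme of \cite{PR} and \cite{MR}, and Lemma 5.5 of \cite{BST} contains a special case. That a uniformly random position aligns the agents with the planner was noted in \cite{KMP}. Ramalingam, Bastani and Roth \cite{RBR} use uncertain positions to turn regret bounds into approximate incentive compatibility, for agents who see only their recommendation. Our payment-free mediator combines that principle with a one-sided version of Wald's sequential test \cite{Wald}.

\section{Model}

We use the model of \cite{BST}. The state $\omega\in\{H,L\}$ equals $H$ with probability $q\in(0,1)$. The safe arm $S$ pays $b$. The risky arm $R$ pays $t^j\in\{0,1\}$ at stage $j$, and given $\omega$ these draws are independent with mean $p_\omega$, where $p_L<b<p_H$. We regard
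\[
p=p_\omega,\qquad g=p-b,\qquad \pi(1)=p,\qquad \pi(0)=1-p
\]
as random variables. The risky arm is assumed to be better a priori, that is, $E[g]>0$.

There are $N$ agents. Agent $i$ arrives at stage $\sigma(i)$, where the permutation $\sigma$ is uniform, unobserved and independent of the state, the draws and the mediator's coin. Write $a^j$ and $r^j\in\{0,1,b\}$ for the arm and the reward at stage $j$. The reward identifies the arm.

At stage $j$ the mediator uses the past rewards and its coin to send a private message $m^j=(m_a,m_s,m_p)$. This consists of a recommended arm, a label, and a subsidy $m_p\ge0$ that is paid if the agent complies. The agent sees only his \emph{view} $v^j=(m^j,r^{j-1})$, where $r^0$ is blank. All probabilities are computed assuming compliance. For a view $v$ of positive probability, the agent's expected gain from pulling $R$ rather than $S$, subsidy aside, is
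\[
G_N(v)=E\big[t^{\sigma(i)}-b \,\big|\, v^{\sigma(i)}=v\big].
\]
A mediator is:
\begin{itemize}
\item \textbf{incentive compatible} (IC) if each such view satisfies $G_N(v)\ge -m_p$ when $m_a=R$, and $G_N(v)\le m_p$ when $m_a=S$;
\item $\beta$-\textbf{budget balanced} if its subsidies always total at most $\beta$;
\item $\epsilon$-\textbf{optimal} if it is IC and $E\big[\frac1N\sum_{j\le N}r^j\,\big|\,\omega\big]\ge(1-\epsilon)\max(p_\omega,b)$ in both states.\footnote{The expectation is omitted from the definition in \cite{BST}, but it is what the proof there bounds. No such bound can hold on every path, since all the draws may be $0$.}
\end{itemize}

\section{The mediator}

\subsection{An informal description}

The innkeeper mediator first lets $K$ agents act myopically. If all of them pull $R$ and the results are good, it tosses a coin, and with probability $1-\delta$ it settles on $R$. In every other case it collects a sample of the risky arm by telling agents to leave $R$ after each failure and to return to it one stage later. Each such switch earns a small subsidy. After $2K$ switches the mediator settles on the arm that the sample favors.

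\subsection{Pseudo-code}

Let $\theta=(p_H+p_L)/2$. The mediator $\INKP(N,\beta,\delta,K)$ runs the following steps until the agents run out.

\begin{enumerate}
\item \textbf{Pre-intervention.} At stage $j\le K$, send $(R,s_1,0)$ if $E[t^j\mid r^{j-1}]>b$, and $(S,s_1,0)$ otherwise.

\item \textbf{Coin.} Let $W$ be the event $a^1=\dots=a^K=R$, and let $R_1=W\cap\{\frac1K\sum_{j\le K}t^j\ge\theta\}$. If $R_1$ occurs, then with probability $1-\delta$ set the \emph{verdict} $V$ to $R$ and go to step 4. Otherwise go to step 3.

\item \textbf{Switching.} According to the predecessor's reward, send
\[
(R,s_2,0)\text{ after }1,\qquad (S,s_2,\tfrac{\beta}{2K})\text{ after }0,\qquad (R,s_2,\tfrac{\beta}{2K})\text{ after }b.
\]
The last two messages are \emph{switches}, and the phase ends with the $2K$-th switch. The \emph{sample} consists of the first $K$ risky rewards that agents of this phase see.\footnote{The pseudo-code in \cite{BST} tests $a^{i-1}=R$ and then records $r^i$, which is not yet realized. We read this as $r^{i-1}$.} Set $V=R$ if its mean is at least $\theta$, and $V=S$ otherwise.

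\item \textbf{Exploitation.} Send $(V,s_3,0)$ at every remaining stage.
\end{enumerate}
If someone deviates before step 4, each later agent gets the label $s_4$, no subsidy, and the arm that is his best reply. These messages are obeyed by construction. Deviations during step 4 change nothing.

We write $D$ for the event that step 3 is entered, and $T$ for the last stage before step 4.

\section{Main Result and Proof sketch}

\begin{theorem}[Bahar, Smorodinsky and Tennenholtz]\label{main}
Let $0<p_L<b<p_H<1$ and $\epsilon,\beta>0$. One can choose $K\ge1$, $\delta\in[0,1]$ and $N'\ge K$ so that, whenever $N\ge N'$, the mediator $\INKP(N,\beta,\delta,K)$ is IC, $\beta$-budget balanced and $\epsilon$-optimal.
\end{theorem}

\noindent\textbf{Sketch of proof:} An agent weights each state by the expected number of agents who share his view. We choose $\delta$ so that $D$ alone leaves him indifferent. Given $D$, each kind of switch occurs exactly $K$ times in both states, so an agent told to switch is still indifferent in the limit, and any fixed subsidy persuades him. Successes are more numerous in state $H$, so an agent who sees one stays with $R$. In the exploitation phase, a large $K$ makes the verdict reliable enough to outweigh whatever the predecessor's reward reveals.

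\medskip
The conditions $p_L>0$ and $p_H<1$ are necessary (Section \ref{ends}). If we are free to change the mediator, we can drop both of them, and the budget too.

\begin{theorem}\label{free}
Let $0\le p_L<b<p_H\le1$ and $\epsilon>0$. There is a deterministic mediator that pays nothing and is IC and $\epsilon$-optimal for all large $N$.
\end{theorem}

\section{Appendix: Proofs}

Sections \ref{count}--\ref{proof} contain the entire proof of Theorem \ref{main}. The last two subsections are complements.

\subsection{Beliefs are counts}\label{count}

None of the mediator's rules depends on $N$, so we run it on an infinite sequence of draws. The game with $N$ agents consists of the first $N$ stages. Let $n_N(v)$ be the number of stages $j\le N$ with $v^j=v$, allowing $N=\infty$. Given $\omega$, the draw $t^j$ is independent of $v^j$. Averaging over the $N$ equally likely values of $\sigma(i)$ therefore gives
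\begin{equation}\label{eq:count}
G_N(v)=\frac{\sum_{j\le N}E[(t^j-b)\one_{v^j=v}]}{\sum_{j\le N}P(v^j=v)}=\frac{E[g\,n_N(v)]}{E[n_N(v)]}.
\end{equation}

\subsection{Determining the coin parameter, $\delta$}

Let $\ell\ge0$ be the least integer with $E[g\,p^\ell(1-p)]>0$. It exists because $p_L<p_H<1$, and it does not depend on $K$. By minimality, $E[g\,p^k]\le E[g\,p^{k+1}]$ for $k<\ell$, so
\begin{equation}\label{eq:mono}
E[g\,p^k]\ge E[g]\qquad(0\le k\le\ell).
\end{equation}

\begin{lemma}\label{coin}
For all large $K$ we have $W=\{a^K=R\}$ and $P(W\mid\omega)=p^\ell$. Moreover
\[
\delta=1-\frac{E[g]}{E[g\one_{R_1}]}
\]
lies in $(0,1)$ and gives $E[g\one_D]=0$.
\end{lemma}

\begin{proof}
We claim that for $j\le K$, $a^j=R$ exactly when the first $k=\min(j-1,\ell)$ draws all equal $1$. This holds for $j=1$. If it holds for $j$, then
\[
E[g\one_{r^j=b}]=E[g(1-p^k)],\qquad E[g\one_{r^j=1}]=E[g\,p^{k+1}],\qquad E[g\one_{r^j=0}]=E[g\,p^k(1-p)].
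\]
The first quantity is at most $0$ by \eqref{eq:mono}. The second is positive, since $g\,p^{k+1}\ge g\,b^{k+1}$ in both states. The third is positive exactly when $k=\ell$. So $b$ is followed by $S$, $1$ is followed by $R$, and $0$ is followed by $R$ exactly when $j>\ell$. This gives the claim for $j+1$.

For $K>\ell$ it follows that $W=\{a^K=R\}=\{t^1=\dots=t^\ell=1\}$. By the law of large numbers, as $K\to\infty$,
\[
E[g\one_{R_1}]\to q(p_H-b)p_H^\ell>E[g\,p^\ell]\ge E[g]>0.
\]
Hence $\delta\in(0,1)$ for large $K$, and $E[g\one_D]=E[g]-(1-\delta)E[g\one_{R_1}]=0$.
\end{proof}

For the rest of the proof, $K$ is large and $\delta$ is given by this lemma.

\subsection{The switching phase}

Write $1^*$ for a possibly empty run of ones. Such runs are almost surely finite, as $p<1$. By the switching rule, the rewards $r^K,\dots,r^{T-1}$ seen in this phase spell the word
\begin{equation}\label{eq:word}
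(1^*\,0\,b)^K\ \text{ on }D\cap W,\qquad\qquad (b\,1^*\,0)^K\ \text{ on }W^c\subseteq D.
\end{equation}
In particular $T<\infty$, and $a^T=R$ exactly on $W$ (outside $D$ we have $T=K$). Every risky reward in \eqref{eq:word} other than $r^K$ is a \emph{fresh} draw: given $\omega$, it is independent of the coin and of all earlier stages.

\begin{lemma}\label{switch}
For all large $K$, $\lim_{N\to\infty}G_N(v)$ is zero for the two views in which a switch is recommended, and is positive for the third view labelled $s_2$.
\end{lemma}

\begin{proof}
By \eqref{eq:count} and monotone convergence in each state, the limit is $E[g\,n_\infty]/E[n_\infty]$, provided $0<E[n_\infty]<\infty$. Note that $P(D\mid\omega)\ge\delta>0$.

For either switch, \eqref{eq:word} gives $n_\infty=K\one_D$. So $E[g\,n_\infty]=0$ by Lemma \ref{coin}.

For the third view, $n_\infty$ is the number of ones in \eqref{eq:word}. A fresh run of ones has mean length $u=p/(1-p)$. Allowing for $r^K$, we get $(K-1)u\le E[n_\infty\mid\omega,D]\le Ku+1$. For large $K$ this expectation is therefore larger in $H$ than in $L$. Now $E[g\one_D]=0$ is the sum of a positive term from $H$ and a negative term from $L$. Multiplying each term by $E[n_\infty\mid\omega,D]$ gives $E[g\,n_\infty]>0$.
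\end{proof}

\subsection{The exploitation phase}

Call $R$ \emph{correct} in state $H$, and $S$ correct in state $L$. The verdict is incorrect only if the mean in step 2 or the mean in step 3 falls on the wrong side of $\theta$. Each is a mean of $K$ bits, of which all but at most one are independent draws with mean $p$. By the law of large numbers,
\begin{equation}\label{eq:err}
P(V\text{ is correct}\mid\omega)\to1\quad\text{as }K\to\infty.
\end{equation}

\begin{lemma}\label{exploit}
For all large $K$ and every view $v=((a,s_3,0),r)$ that can occur, $\lim_{N\to\infty}G_N(v)$ is positive if $a=R$ and negative if $a=S$.
\end{lemma}

\begin{proof}
Attach a weight $w(\omega)$ to the view as follows.
\[
\begin{array}{c|c|c|c}
a & r & w(\omega) & \lim_{K\to\infty}w(\omega)\text{ when $a$ is correct}\\ \hline
R & 0\text{ or }1 & P(V=R\mid\omega)\,\pi(r) & \pi(r)\\
S & b & P(V=S\mid\omega) & 1\\
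R & b & P(V=R,\ W^c\mid\omega) & 1-p^\ell\\
S & 0\text{ or }1 & P(V=S,\ W\mid\omega)\,\pi(r) & p^\ell\,\pi(r)
\end{array}
\]
In the first two rows $E[n_N\mid\omega]/N\to w(\omega)$, because everyone after stage $T$ pulls $V$. In the last two rows the predecessor did not pull $V$, so the view can occur only at stage $T+1$, and $E[n_N\mid\omega]\to w(\omega)$. Here we use that $a^T=R$ exactly on $W$, and that on $\{V=S\}$ the draw $t^T$ is fresh and is not in the sample.

The last column follows from \eqref{eq:err} and Lemma \ref{coin}. Its entries are positive, except in the third row when $\ell=0$, and then that view never occurs. In the state where $a$ is incorrect, \eqref{eq:err} gives $w(\omega)\to0$. So for large $K$, $E[g\,w]$ has the sign that $g$ takes when $a$ is correct. By \eqref{eq:count}, $G_N(v)\to E[g\,w]/E[w]$ in all four rows.
\end{proof}

\subsection{Proof of main theorem}\label{proof}

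Fix $K$ so large that the three lemmas apply and the probability in \eqref{eq:err} exceeds $1-\epsilon$ in both states. This fixes $\delta$. We check the three properties for all large $N$.

\medskip\noindent\textbf{Incentive compatibility.} For a view $v$ labelled $s_1$, step 1 makes every term $E[(t^j-b)\one_{v^j=v}]$ in \eqref{eq:count} nonnegative if $v$ recommends $R$, and nonpositive if it recommends $S$. There are finitely many other views. By Lemmas \ref{switch} and \ref{exploit}, and because $\beta/2K>0$, each of them satisfies its IC inequality strictly in the limit. So all the inequalities hold for large $N$.

\medskip\noindent\textbf{$\epsilon$-optimality.} The average reward converges almost surely to the mean of arm $V$. By bounded convergence, its expectation in state $\omega$ tends to a limit of at least
\[
P(V\text{ is correct}\mid\omega)\max(p_\omega,b)>(1-\epsilon)\max(p_\omega,b).
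\]

\noindent\textbf{Budget.} At most $2K$ subsidies are offered, each equal to $\beta/2K$. \qed

\subsection{Are transfers needed?}

\begin{proof}[Proof of Theorem \ref{free}]
Choose $0<\lambda<\min(\epsilon,1)$ with $\lambda q(p_H-b)\le(1-q)(b-p_L)$. Let $\Lambda_j\in[0,\infty]$ be the likelihood ratio of $H$ to $L$ for $t^1,\dots,t^j$, and let $\tau$ be the first $j\ge1$ with $\Lambda_j\le\lambda$. Recommend $R$ through stage $\tau$ and $S$ afterwards, with a constant label and no subsidy. Identity \eqref{eq:count} applies unchanged.

Every sequence of draws at which the rule stops is at most $\lambda$ times as likely in $H$ as in $L$. Summing over these sequences gives $P(\tau<\infty\mid H)\le\lambda$. It also gives $E[n_N(v)\mid H]\le\lambda E[n_N(v)\mid L]$ for each view $v$ that recommends $S$, and hence $G_N(v)\le0$.

In state $L$ the rule stops almost surely, since
\[
\sqrt\lambda\,P(\tau>j\mid L)\le E\big[\sqrt{\Lambda_j}\,\big|\,L\big]=\Big(\sqrt{p_Hp_L}+\sqrt{(1-p_H)(1-p_L)}\Big)^j\to0.
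\]
For a view that recommends $R$ after $r\in\{0,1\}$, we have $E[n_N\mid\omega]/N\to P(\tau=\infty\mid\omega)\,\pi(r)$. This is zero in $L$ and positive in $H$, so $G_N(v)>0$ for large $N$. The one exception is $r=0$ with $p_H=1$, but then a zero stops the rule and the view never occurs. The only remaining view is that of the first agent, who complies because $E[g]>0$.

Finally, the expected average reward tends to $b$ in $L$, and to at least $(1-\lambda)p_H$ in $H$.
\end{proof}

\subsection{The excluded parameters}\label{ends}

We show that the conclusion of Theorem \ref{main} fails if $p_H=1$ or $p_L=0$, so nothing was lost by excluding these values.

Suppose $p_H=1$. In state $H$ everyone pulls $R$ and receives $1$, so seeing $b$ reveals $L$. If the first $K$ draws are $0$, then the agent at stage $K+1$ or $K+2$ sees $b$ and is told to pull $R$. For $\beta<2(b-p_L)$ he refuses, whatever $K$ and $\delta$ are.

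Suppose $p_L=0$ and $p_H<1$, so that seeing $1$ reveals $H$. The induction in Lemma \ref{coin} still applies. If $K>\ell/\theta$, consider $\ell$ ones, followed by zeros through stage $3K-1$ and a one at stage $3K$. These draws have positive probability and give $T=3K$ and $V=S$. The next agent sees $1$ and is told to pull $S$, so IC fails. For each of the finitely many $K\le\ell/\theta$, an initial run of $3K$ zeros gives $V=S$. In state $H$ this costs at least $(1-p_H)^{3K}(p_H-b)$ per agent in the limit, which rules out $\epsilon$-optimality for small $\epsilon$.

\end{document}
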